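\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{bound}{Bound}
\newtheorem{example}{Example}

\newcommand{\Req}{\mathcal R_{\rm eq}}
\newcommand{\RNJ}{\mathcal R_{\rm NJ}}
\newcommand{\RNE}{\mathcal R_{\rm NE}}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{The gain from the equalities in Nair's outer bound for 2-receiver quantum broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nair's outer bound with equality constraints is at least as tight as the Nair--El Gamal and New-Jersey bounds. We determine how much tighter it can be for classical messages over finite-dimensional quantum channels, when all three bounds are read with quantum auxiliaries. The largest gain in sum rate is exactly a factor of $2$. For the private message region, the supremum of the gain is $2$ over channels with classical inputs and is infinite over channels with quantum inputs. For degraded channels with classical inputs, the bound strictly improves the outer bound of Yard, Hayden and Devetak unless that bound already equals the superposition coding region.
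\end{abstract}

\section{Introduction}

The outer bounds of \cite{nae07,lik07,lks08} use the Csisz\'ar sum lemma \cite{czk78} to derive sum rate constraints. Nair \cite{nai08} instead kept the conclusions of the lemma as equality constraints on two auxiliaries, $W_1$ for the past of the first receiver and $W_2$ for the future of the second. He showed that the resulting bound is at least as tight as the earlier ones, but gave no channel on which it is tighter. He later showed that keeping $W_1$ and $W_2$ apart gains nothing in the New-Jersey bound \cite{nai11}. Further progress on classical channels has come from other ideas, such as auxiliary receivers \cite{gon22}.

In this note we show that the equalities matter for quantum channels. Roughly, they require information held in $W_1$ to be matched by information held in $W_2$. Classical information can be copied into both, and quantum information cannot. We prove the following for finite-dimensional channels, with quantum auxiliaries in every bound.

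\begin{itemize}
\item For every degraded channel with classical inputs, Nair's bound is strictly tighter than the outer bound of Yard, Hayden and Devetak \cite{yhd11} in every direction in which that bound exceeds superposition coding (Claim \ref{cl:strict}). It was asked in \cite{yhd11} whether their bound is achievable. It is achievable exactly when a classical auxiliary already attains it.
\item For classical inputs, Nair's private message region can be smaller than the New-Jersey region by any factor below $2$, and by no factor above $2$ (Claim \ref{cl:cq}).
\item For quantum inputs, the largest ratio of the sum rates is exactly $2$ (Claims \ref{cl:sq} and \ref{cl:sum}).
\item For inputs of dimension $d$, the supremum of the ratio between the private message regions lies in $[\Gamma_d,\Gamma_d+2]$ (Claim \ref{cl:region}). Here $\Gamma_d\ge d+1$ is the supremum of the ratio of entanglement-assisted capacity to Holevo information.
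\end{itemize}

We claim no separation for classical channels with classical auxiliaries.

The closest earlier converses are those of \cite{yhd11} and, for confidential messages, \cite{bgss26}. Both merge past and future into one quantum auxiliary. Beigi and Gohari \cite{beg14} showed that quantum auxiliaries can outperform classical ones. Gao, Junge and LaRacuente \cite{gjl18} used monogamy of entanglement to show that heavy erasure suppresses superadditivity of the Holevo information, and the same effect underlies Claim \ref{cl:region}.

\section{Two receiver quantum broadcast channel with private messages only}
\label{se:private}

The channel has input $A$ and outputs $Y_1,Y_2$, with marginal channels $\N_1,\N_2$. Messages are classical. Codewords may be entangled across channel uses, but the parties share no prior entanglement. All systems are finite-dimensional, with no bound on the dimension of the auxiliaries. Logarithms are to base $2$. Given a state on $SA$, we write $f_j(S)=I(S;Y_j)$, evaluated after $\N_j$ acts on $A$.

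Call a state on $UVW_1W_2A$ \emph{admissible} if $U$ and $V$ are classical and independent. Write $W=(W_1,W_2)$, and for $C\subseteq\{U,V\}$ put
\[
F_C=I(C;Y_1|W_1),\qquad G_C=I(C;Y_2|W_2).
\]
The following is Lemma 1 of \cite{nai08} with $W_1,W_2$ allowed to be quantum. The proof is also Nair's.

\begin{lemma}
\label{le:bound}
Let $\Req$ be the set of nonnegative pairs $(R_1,R_2)$ such that, along some sequence of admissible states, the relations
\begin{align}
F_{UV}&=F_U+F_V,\qquad G_{UV}=G_U+G_V, \label{eq:fano}\\
I(W_2;Y_1|C,W_1)&=I(W_1;Y_2|C,W_2)\quad\text{for all }C\subseteq\{U,V\}, \label{eq:cs}\\
R_1&\le F_U,\qquad R_2\le G_V \nonumber
\end{align}
hold with errors tending to zero. Then $\Req$ contains the capacity region.
\end{lemma}

\begin{proof}
Take a code of length $n$ with messages $M_1,M_2$, and let $Q$ be independent and uniform on $\{1,\dots,n\}$. Set
\[
U=M_1,\quad V=M_2,\quad W_1=(Q,Y_1^{Q-1}),\quad W_2=(Q,Y_{2,Q+1}^n),\quad A=A_Q .
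\]
The quantum parts come from disjoint channel uses, so this is a well-defined admissible state. The chain rule gives $nF_C=I(C;Y_1^n)$. By Fano's inequality and data processing, $nF_U$ and $n(F_{UV}-F_V)$ both equal $H(M_1)-o(n)$. The same argument applies to $G$.

Let $\phi_i=I(Y_1^i;Y_{2,i+1}^n|C)$. Then
\[
\phi_i-\phi_{i-1}=I(Y_{2,i+1}^n;Y_{1i}|C,Y_1^{i-1})-I(Y_1^{i-1};Y_{2i}|C,Y_{2,i+1}^n).
\]
Since $\phi_0=\phi_n=0$, summing over $i$ gives \eqref{eq:cs}.
\end{proof}

Let $\kappa_C\ge0$ be the common value in \eqref{eq:cs}. By the chain rule,
\begin{equation}
\label{eq:chain}
I(C;Y_1|W)=F_C+\kappa_C-\kappa_\emptyset,\qquad I(C;Y_2|W)=G_C+\kappa_C-\kappa_\emptyset .
\end{equation}

\begin{remark}
\label{re:third}
The list in \cite{nai08} also contains $I(U;V|W,Y_1)=I(U;V|W,Y_2)$. This follows from \eqref{eq:fano} and \eqref{eq:chain}, since each side equals $I(U;V|W)+\kappa_{UV}-\kappa_U-\kappa_V+\kappa_\emptyset$. We allow vanishing errors because that is what Fano's inequality provides. The states that we construct below to exhibit points of $\Req$ satisfy \eqref{eq:fano} and \eqref{eq:cs} exactly.
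\end{remark}

We compare $\Req$ with the quantum readings of two existing bounds.

\begin{bound}[Nair--El Gamal \cite{nae07}]
\label{bd:ne}
$\RNE$ is the closure of the set of nonnegative pairs satisfying
\begin{align*}
R_1&\le I(S_0,S_1;Y_1), & R_1+R_2&\le I(S_0,S_1;Y_1)+I(S_2;Y_2|S_0,S_1),\\
R_2&\le I(S_0,S_2;Y_2), & R_1+R_2&\le I(S_0,S_2;Y_2)+I(S_1;Y_1|S_0,S_2)
\end{align*}
for some state on $S_0S_1S_2A$.
\end{bound}

\begin{bound}[New-Jersey \cite{lks08}, in the sharpened form stated in \cite{nai11}]
\label{bd:nj}
Take the closure of the set of nonnegative triples satisfying
\begin{align*}
R_0&\le I(T;Y_1|W_1)\\
R_1&\le I(U;Y_1|W_1)\\
R_0+R_1&\le I(T,U;Y_1|W_1)\\
R_0+R_1&\le I(U;Y_1|T,W)+I(T,W_1;Y_2|W_2)\\
R_0+R_1+R_2&\le I(U;Y_1|T,V,W)+I(T,V,W_1;Y_2|W_2)\\
R_0+R_1+R_2&\le I(U;Y_1|T,V,W)+I(T,W_2;Y_1|W_1)+I(V;Y_2|T,W)
\end{align*}
and their mirror images under $1\leftrightarrow2$, $U\leftrightarrow V$, for some state on $TUVW_1W_2A$ with $T,U,V$ classical and independent. $\RNJ$ is the part of this region with $R_0=0$.
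\end{bound}

The comparison in \cite{nai08} carries over.

\begin{claim}
\label{cl:incl}
$\Req\subseteq\RNJ\subseteq\RNE$.
\end{claim}

\begin{proof}
Take $T$ constant. By \eqref{eq:fano} and \eqref{eq:chain}, the last three right-hand sides in Bound \ref{bd:nj} equal $F_U+\kappa_U$, $F_U+G_V+\kappa_{UV}$ and $F_U+G_V+\kappa_{UV}$, up to vanishing errors. With the mirror images, this gives the first inclusion. For the second, take $(S_0,S_1,S_2)=((T,W),U,V)$.
\end{proof}

We need two tools. The first constructs admissible states. It combines the quantum one-time pad and additive secret sharing with the masking trick of \cite{naw08,nai11}.

\begin{lemma}
\label{le:mask}
(a) Fix a state on $S_1\cdots S_rA$. For each $i$, let $\mathcal A_i$ be a family of subsets of $\{U,V,W_1,W_2\}$ that is closed under supersets, and whose members all contain $W_1$ or all contain $W_2$. Say that $\Lambda$ \emph{reads} $S_i$ if $\Lambda\in\mathcal A_i$. Then there is an admissible state in which
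\[
f_j(\Lambda)=f_j(\{S_i:\Lambda\text{ reads }S_i\})\quad\text{for all }\Lambda\text{ and }j.
\]
(b) Given finitely many admissible states and a distribution on them, there is an admissible state for which $F_C$, $G_C$ and both sides of \eqref{eq:cs} take their average values. In particular, $\Req$ is convex.
\end{lemma}

\begin{proof}
(a) Treat each $i$ independently, and let $W_h$ belong to all members of $\mathcal A_i$. Conjugate $S_i$ by the Weyl operator indexed by a uniform key in $\mathbb Z_{\dim S_i}^2$, and put the result in $W_h$. For each $\Lambda\in\mathcal A_i$, give every other member of $\Lambda$ a fresh uniform group element, and give $W_h$ the key minus the sum of these elements.

Now $U$ and $V$ consist of fresh elements, so they are independent. A set in $\mathcal A_i$ recovers the key and hence $S_i$. A set outside $\mathcal A_i$ misses a member of every $\Lambda\in\mathcal A_i$, so its shares are independent of the key. For such a set the encrypted system is maximally mixed and uncorrelated with $A$ and with everything else it holds.

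(b) Let $U$ and $V$ list independent copies of the corresponding variables of all the states. Let an independent index $Q$ select the state from which $W_1,W_2,A$ are taken, and append $Q$ to both $W_1$ and $W_2$. All the quantities in question are then conditioned on $Q$.
\end{proof}

For example, let $S_1$ be read by the supersets of $\{U,W_1\}$ and $S_2$ by those of $\{V,W_2\}$, and take $T$ constant. Substituting in Bound \ref{bd:nj} shows that, for any state on $S_1S_2A$, $\RNJ$ contains all nonnegative pairs with
\begin{equation}
\label{eq:points}
\begin{aligned}
R_1&\le f_1(S_1), & R_1+R_2&\le f_1(S_1)+I(S_2;Y_2|S_1),\\
R_2&\le f_2(S_2), & R_1+R_2&\le f_2(S_2)+I(S_1;Y_1|S_2).
\end{aligned}
\end{equation}

The second tool replaces a nearly redundant quantum system by a classical one. Its proof iterates a recovery map, as in Li and Winter \cite{liw18}, and then measures and conditions, as in Brand\~ao and Harrow \cite{brh17}. We need $\delta$ to be independent of the dimensions of $K$ and $K'$.

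\begin{lemma}
\label{le:classical}
For every $d$ and $\eta>0$ there is $\delta>0$ with the following property. If a state $\rho$ on $ZKK'$ has $\dim Z\le d$ and $I(Z;K|K')\le\delta$, then some measurement of $K'$, with outcome $J$, satisfies
\[
I(K;B)\le I(J;B)+\eta
\]
for every channel from $Z$ to a system $B$ with $\dim B\le d$.
\end{lemma}

\begin{proof}
First, for every state $\omega$ on $ZK$ there is a binary measurement of $K$, with outcome $O$, such that
\begin{equation}
\label{eq:test}
\|\omega_{ZK}-\omega_Z\otimes\omega_K\|_1\le d^3\sqrt{2I(O;Z)} .
\end{equation}
To see this, expand the difference as $\sum_aE_a\otimes D_a$, where the $E_a$ form a Hermitian orthonormal basis of the operators on $Z$. Its trace norm is at most $d^3\max_a\|D_a\|_1$. Measure the sign of a maximizing $D_a$. Testing against $E_a\otimes\operatorname{sgn}D_a$, which has operator norm at most $1$, gives $\|\omega_{ZO}-\omega_Z\otimes\omega_O\|_1\ge\|D_a\|_1$. Pinsker's inequality now gives \eqref{eq:test}.

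By Fawzi and Renner \cite{far15}, there is a channel $\mathcal E:K'\to KK'$ with
\[
-2\log\big\|\sqrt{\rho}\sqrt{\mathcal E(\rho_{ZK'})}\big\|_1\le I(Z;K|K').
\]
Hence $\|\rho-\mathcal E(\rho_{ZK'})\|_1\le2\sqrt\delta$. Apply $\mathcal E$ to $K'$ a total of $k$ times, producing $K_1,\dots,K_k$. By contractivity and the triangle inequality, the state of each $ZK_i$ is within $2k\sqrt\delta$ of $\rho_{ZK}$.

Measure $K_1,K_2,\dots$ in turn, each time using the measurement in \eqref{eq:test} for the state conditioned on the earlier outcomes. The outcomes satisfy $\sum_iI(O_i;Z|O^{i-1})\le\log d$. Choose $i$ whose term is at most $(\log d)/k$, and put $J=O^{i-1}$. This is the outcome of a measurement of $K'$. Let $\omega^j$ be the state of $ZK_i$ given $J=j$. By \eqref{eq:test} and Jensen's inequality,
\[
\Big\|\rho_{ZK}-\sum_jp(j)\,\omega_Z^j\otimes\omega_{K_i}^j\Big\|_1\le 2k\sqrt\delta+d^3\sqrt{2(\log d)/k}=:2\xi .
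\]
In the second state $I(K_i;B)\le I(J;B)$, by data processing. The two states have the same marginal on $Z$. By the continuity bound of \cite{win16}, for $\xi\le1$ their conditional entropies $H(B|K)$ differ by at most $2\xi\log d+(1+\xi)h_2(\xi/(1+\xi))$, where $h_2$ is the binary entropy. Choose $k$ large and then $\delta$ small.
\end{proof}

\section{Two receiver broadcast channel with classical inputs}

In this section the channel first measures $A$ in a fixed basis, with outcome $X$. Given $X$, the outputs are in a product state with the auxiliaries.

Call the channel \emph{degraded} if $\N_1=\mathcal D\circ\N_2$ for some channel $\mathcal D$. The following was proved for such channels.

\begin{bound}[Yard--Hayden--Devetak {\cite[Theorems 1 and 2]{yhd11}}]
\label{bd:yhd}
For a degraded channel with classical inputs, take the closure of the set of nonnegative pairs with
\[
R_1\le I(S;Y_1),\qquad R_2\le I(X;Y_2|S)
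\]
for some state on $SX$. With $S$ quantum, this region contains the capacity region. With $S$ classical, it is the superposition coding region and is achievable.
\end{bound}

Let $q_\lambda$ and $s_\lambda$ be the maxima of $\lambda R_1+R_2$ over the quantum and classical versions of this region. Let $e_\lambda$ be the maximum over $\Req$. For $0\le\lambda\le1$, degradedness gives $s_\lambda=q_\lambda=\max I(X;Y_2)$.

\begin{claim}
\label{cl:strict}
Consider a degraded channel with classical inputs, and let $\lambda>1$. The maximum of $\lambda R_1+R_2$ over each of $\RNJ$ and $\RNE$ is $q_\lambda$. If $s_\lambda<q_\lambda$, then $e_\lambda<q_\lambda$. Consequently, the outer region in Bound \ref{bd:yhd} is the capacity region if and only if it equals the superposition coding region.
\end{claim}

\begin{proof}
Taking $(S_1,S_2)=(S,X)$ in \eqref{eq:points} and using $f_1(S)\le f_2(S)$, we get
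\begin{equation}
\label{eq:yhdpoint}
\big(I(S;Y_1),\,I(X;Y_2|S)\big)\in\RNJ .
\end{equation}
In the other direction, the first row of Bound \ref{bd:ne} gives $\lambda R_1+R_2\le\lambda I(S;Y_1)+I(X;Y_2|S)$ with $S=(S_0,S_1)$. This proves the first statement, and shows that $e_\lambda\le q_\lambda$.

Suppose $e_\lambda=q_\lambda$, and take a sequence of admissible states for a maximizing pair. We have $F_U\le f_1(U,W_1)$. By \eqref{eq:fano},
\begin{equation}
\label{eq:GV}
G_V=I(V;Y_2|U,W_2)+o(1)\le f_2(X)-f_2(U,W_2)+o(1).
\end{equation}
Put $S=(U,W_1,W_2)$ and $\kappa=I(W_1;Y_2|U,W_2)$. Then $f_2(U,W_2)=f_2(S)-\kappa$. By \eqref{eq:cs}, we also have $f_1(U,W_1)=f_1(S)-\kappa+o(1)$. Therefore
\begin{align}
q_\lambda&\le\lambda f_1(U,W_1)+f_2(X)-f_2(U,W_2)+o(1) \label{eq:split}\\
&=\lambda I(S;Y_1)+I(X;Y_2|S)-(\lambda-1)\kappa+o(1) \nonumber\\
&\le q_\lambda-(\lambda-1)\kappa+o(1). \nonumber
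\end{align}
Hence $\kappa\to0$.

Apply Lemma \ref{le:classical} with $Z=Y_2$, the channel $\mathcal D$, $K=(U,W_1)$ and $K'=(U,W_2)$, using two copies of the classical variable $U$. We obtain classical variables $J$ with $f_1(U,W_1)\le f_1(J)+o(1)$. Since $J$ is obtained from $(U,W_2)$, we also have $f_2(J)\le f_2(U,W_2)$. Substituting in \eqref{eq:split},
\[
q_\lambda\le\lambda I(J;Y_1)+I(X;Y_2|J)+o(1)\le s_\lambda+o(1).
\]
Thus $q_\lambda=s_\lambda$. The last statement follows from Lemma \ref{le:bound}, because both regions in Bound \ref{bd:yhd} are compact, convex and closed downwards.
\end{proof}

Here is a small channel, with noncommuting outputs at both receivers, on which the improvement is strict.

\begin{example}
Let $X$ label the six eigenstates of the Pauli matrices. Receiver 1 gets one copy of the state and receiver 2 gets seven copies. Then $s_{5/2}\le\log6<2.59$ and $q_{5/2}>2.60$.
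\end{example}

\begin{proof}
Let $X$ be uniform and let $S$ be one more copy. Two copies have entropy $\log3$, so $I(S;Y_1)=2-\log3$. Eight copies have purity $\frac16\cdot\frac{65}{64}$, so $I(X;Y_2|S)=H(Y_2,S)-1\ge\log3-\log\frac{65}{64}$. Hence
\[
q_{5/2}\ge5-\tfrac32\log3-\log\tfrac{65}{64}>2.60 .
\]

For $s_{5/2}$, it suffices to show that $\frac52(1-H(Y_1))+H(X)\le\log6$ for every law of $X$, and then to average over the classical auxiliary. Let $r$ be the mean Bloch vector. For $\theta\in\mathbb R^3$, the variational formula for relative entropy gives
\[
(\log6-H(X))\ln2\ge\theta\cdot r-\ln\frac{\sum_i\cosh\theta_i}{3}\ge\theta\cdot r-\ln\frac{2+\cosh|\theta|}{3}.
\]
Moreover,
\[
16\big[9\cosh^52y-(2+\cosh5y)^2\big]=\cosh10y+45\cosh6y+90\cosh2y-64\cosh5y-72 .
\]
This vanishes at $y=0$, and its Taylor coefficients are nonnegative because $45\cdot36^n\ge64\cdot25^n$ for $n\ge1$. Taking $\theta$ parallel to $r$ with $|\theta|=5y$, we get
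\[
(\log6-H(X))\ln2\ge\tfrac52\sup_{y\ge0}\big(2y|r|-\ln\cosh2y\big)=\tfrac52(1-H(Y_1))\ln2 .\qedhere
\]
\end{proof}

Next we find the largest possible gain for classical inputs.

\begin{claim}
\label{cl:cq}
Every channel with classical inputs has $\RNE\subseteq2\Req$. For every $\gamma<2$, some degraded channel with classical inputs has $\RNJ\not\subseteq\gamma\Req$.
\end{claim}

\begin{proof}
Let $\chi_j=\max I(X;Y_j)$. Then $\RNE\subseteq[0,\chi_1]\times[0,\chi_2]$. Taking $U=X$ or $V=X$, with the other auxiliaries constant, shows that $(\chi_1,0)$ and $(0,\chi_2)$ lie in $\Req$. Convexity gives the first statement.

For the second, let $\ell$ be a large integer and $m=\ell^\ell$. For $x\in\{1,\dots,\ell\}^m$, let $B$ be a system in the state
\[
|\psi_x\rangle=m^{-1/2}\sum_{i=1}^m|i,x_i\rangle ,
\]
which has the form used in quantum fingerprinting \cite{bcww01}. Let $Y_2=X$. Let $Y_1$ be $B$ with probability $\epsilon$, and an orthogonal erasure symbol otherwise. We compare the maxima of
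\[
\Phi=\frac{R_1}{\epsilon\log m}+\frac{R_2}{m\log\ell}
\]
over the two regions.

\emph{A point of $\RNJ$.} Let $X$ be uniform. The average state of $B$ has the eigenvalue $1/\ell$ once and the eigenvalue $1/(m\ell)$ with multiplicity $m(\ell-1)$. So $H(B)\ge(1-1/\ell)\log m$.

Let $S$ consist of $k=m/\ell$ copies of $\psi_X$. It is supported on the symmetric subspace, so
\[
H(S)\le\log\binom{m\ell+k-1}{k}\le k\log\big(e(\ell^2+1)\big).
\]
By symmetry and strong subadditivity, $H(B|S)\le H(S)/k$. The point \eqref{eq:yhdpoint} is $\big(\epsilon(H(B)-H(B|S)),\,m\log\ell-H(S)\big)$. Its value of $\Phi$ does not depend on $\epsilon$, and tends to $2$ as $\ell\to\infty$.

\emph{An entropy inequality.} Let $\zeta=(\log\ell)^{-1/3}$. We show that every law of $X$ satisfies
\begin{equation}
\label{eq:trade}
\frac{H(X)}{m\log\ell}\le\frac{H(B)}{\log m}+\theta_\ell,\qquad \theta_\ell=4\zeta+\frac{2\log(3/\zeta)+\zeta^{-2}}{\log\ell}.
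\end{equation}
Let $\Pi$ project onto the eigenvectors of the state of $B$ with eigenvalue at least $1/m$. Its rank is at most $m$. With $w_x=\langle\psi_x|\Pi|\psi_x\rangle$, we have
\begin{equation}
\label{eq:HB}
H(B)\ge(1-\E w_X)\log m .
\end{equation}
If $\Pi=0$, this proves \eqref{eq:trade}. Otherwise, the unit sphere in the range of $\Pi$ has a $\zeta$-net of at most $(3/\zeta)^{2m}$ unit vectors. For each $x$, choose a net vector $v_x$ with $|\langle v_x|\psi_x\rangle|\ge\sqrt{w_x}-\zeta$.

Call a pair $(i,a)$ \emph{heavy} for $v$ if $|\langle i,a|v\rangle|\ge\zeta/\sqrt m$. A unit vector has at most $m/\zeta^2$ heavy pairs. Let $h_x$ be the fraction of indices $i$ for which $(i,x_i)$ is heavy for $v_x$. By Cauchy--Schwarz, $|\langle v_x|\psi_x\rangle|\le\sqrt{h_x}+\zeta$. Hence $h_x\ge w_x-4\zeta$.

We can describe $x$ by giving $v_x$, then the set of heavy pairs that occur in $x$, and then the remaining $m(1-h_x)$ coordinates. Thus
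\[
H(X)\le2m\log(3/\zeta)+m/\zeta^2+m(1-\E w_X+4\zeta)\log\ell .
\]
Together with \eqref{eq:HB}, this gives \eqref{eq:trade}.

\emph{The region $\Req$.} Fix $\ell$. Along a sequence of states for a point of $\Req$, \eqref{eq:cs} gives
\[
I(W_1;X|U,W_2)=\epsilon I(W_2;B|U,W_1)+o(1)\le2\epsilon\log(m\ell)+o(1).
\]
Choose $\epsilon$ so small that Lemma \ref{le:classical} applies with $Z=X$ and $\eta=1$. It gives a measurement of $(U,W_2)$ with $F_U\le\epsilon(I(J;B)+1)$. By \eqref{eq:GV}, $G_V\le H(X|J)+o(1)$. Now use $I(J;B)\le\log(m\ell)-H(B|J)$, and apply \eqref{eq:trade} for each value of $J$. On $\Req$ we get
\[
\Phi\le1+\theta_\ell+\frac{\log\ell+1}{\log m},
\]
which tends to $1$ as $\ell\to\infty$.
\end{proof}

\section{Two receiver broadcast channel with quantum inputs}

For a channel $\M:A\to B$, let $C_E(\M)$ be the maximum of $I(S;B)$ over all states on $SA$. This is the entanglement-assisted capacity \cite{bsst02}. The Holevo information $\chi(\M)$ is the same maximum with $S$ classical.

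We first evaluate the bounds when the two receivers have the same marginal channel. The squashed entanglement \cite{chw04} of a state on $BE$ is $E_{sq}(B;E)=\frac12\inf I(B;E|S)$, where the infimum is over all extensions to a system $S$.

\begin{claim}
\label{cl:sq}
Suppose that $\N_1=\N_2=\M$, and let $A\to BE$ be an isometric extension of $\M$. Then $\RNJ=\RNE$ is the triangle $R_1+R_2\le C_E(\M)$, while $\Req$ is the triangle
\[
R_1+R_2\le L:=\sup_{\rho_A}\big[H(B)-E_{sq}(B;E)\big].
\]
In particular, suppose a $d$-dimensional input goes to a receiver chosen by a fair coin, and the other receiver sees an erasure. Then $\RNJ$ has sum rate $\log d$, and $\Req$ has sum rate $\frac12\log d$, which is the sum capacity.
\end{claim}

\begin{proof}
Write $f=f_1=f_2$. In Bound \ref{bd:ne}, $R_1+R_2\le f(S_0,S_1,S_2)\le C_E(\M)$. For the reverse inclusion, take $S$ with $f(S)=C_E(\M)$. Place it in $S_1$ with probability $t$ and in $S_2$ otherwise, and record the choice in both. Then \eqref{eq:points} gives $(t,1-t)C_E(\M)\in\RNJ$.

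If $S_1S_2A$ is pure, then $H(B|S_2)=-H(B|E,S_1)$, and so
\[
f(S_1)+f(S_2)=2H(B)-I(B;E|S_1).
\]
Every extension of the state on $BE$ comes from an extension of $\rho_A$, and enlarging $S_2$ cannot decrease $f(S_2)$. Hence $2L$ is the supremum of $f(S_1)+f(S_2)$ over all states on $S_1S_2A$.

Here \eqref{eq:cs} reads $f(C,W_1)=f(C,W_2)$, so $G_V=F_V$. Up to vanishing errors,
\[
R_1+R_2\le F_{UV}\le\tfrac12\big[f(U,V,W_1)+f(U,V,W_2)\big]\le L,
\]
where the last step uses two copies of $(U,V)$.

Conversely, fix a state on $S_1S_2A$. In Lemma \ref{le:mask}, let $S_j$ be read by the supersets of $\{U,W_j\}$. Mix this state equally with the one in which $S_1$ and $S_2$ are exchanged. Then \eqref{eq:fano} and \eqref{eq:cs} hold, and $F_U=\frac12[f(S_1)+f(S_2)]$. So $(L,0)\in\Req$, and symmetry and convexity give the triangle.

For the erasure channel, $f(S)=\frac12I(S;A)$. Hence $C_E=\log d$, and $f(S_1)+f(S_2)=H(A)$ for pure states. The rate $\frac12\log d$ is achieved with orthogonal inputs.
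\end{proof}

The formula for $L$ is the expression for $\chi(\M)$ in \cite{msw04}, with entanglement of formation replaced by squashed entanglement. We now show that no channel gives a sum rate ratio above $2$.

\begin{claim}
\label{cl:sum}
For every channel, the sum rate of $\RNE$ is at most twice the sum rate of $\Req$.
\end{claim}

\begin{proof}
Take a state and a pair as in Bound \ref{bd:ne}, and let $\Sigma=R_1+R_2$. Write
\[
a=(S_0,S_1),\quad b=(S_0,S_2),\quad c=(S_0,S_1,S_2),\quad \Delta=f_1-f_2,\quad p_j=f_j(c).
\]
Then
\begin{equation}
\label{eq:three}
\Sigma\le f_1(a)+f_2(b),\qquad \Sigma\le p_2+\Delta(a),\qquad \Sigma\le p_1-\Delta(b).
\end{equation}
By symmetry assume $p_1\ge p_2$. We may assume $p_1>0$, since otherwise $\Sigma=0$. Put $t=p_1/(p_1+p_2)\ge\frac12$ and $\bar t=1-t$, so that $tp_1-\bar tp_2=p_1-p_2$.

A \emph{configuration} consists of an index $j\in\{1,2\}$ and sets $O_U\subseteq P_U$, $O_V\subseteq P_V$ chosen from $\emptyset,a,b,c$. Put $O_\emptyset=P_\emptyset=\emptyset$ and $O_{UV}=P_{UV}=c$. Lemma \ref{le:mask}(a) gives an admissible state in which $(C,W_j)$ reads $O_C$, $(C,W_1,W_2)$ reads $P_C$, and sets without $W_j$ read nothing. Mix such states over a random configuration with $\Pr(j=1)=t$. Then
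\[
F_C=\E\big[1_{j=1}f_1(O_C)\big],\qquad G_C=\E\big[1_{j=2}f_2(O_C)\big],
\]
and \eqref{eq:cs} becomes
\begin{equation}
\label{eq:balance}
F_C-G_C=\E\Delta(P_C).
\end{equation}
This always holds for $C=\emptyset$. It also holds for $C=\{U,V\}$, since $F_{UV}=tp_1$ and $G_{UV}=\bar tp_2$.

The choice $O_U=P_U=c$, $O_V=P_V=\emptyset$ satisfies \eqref{eq:fano} and \eqref{eq:balance}. Therefore
\begin{equation}
\label{eq:corner}
(tp_1,0)\in\Req .
\end{equation}
This settles the case $\Sigma\le p_1$.

Now let $r=\Sigma-p_1>0$ and $\beta=f_2(b)$. By \eqref{eq:three}, $r\le-\Delta(b)\le\beta\le p_2\le p_1$. Choose the random sets $P_U,P_V$ as follows.
\begin{itemize}
\item Let $P_V\in\{b,c\}$ be independent of $j$, with $\E\Delta(P_V)=-\bar tr$. This is possible because $\Delta(b)\le-r$ and $\Delta(c)\ge0$.
\item If $j=1$, let $P_U=c$. If $j=2$, let $P_U\in\{a,c\}$ with $\E[\Delta(P_U)|j=2]=\Sigma-p_2$. This is possible because $\Delta(c)\le\Sigma-p_2\le\Delta(a)$. Then $\E\Delta(P_U)=p_1-p_2+\bar tr$.
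\end{itemize}
We aim for the nonnegative values
\[
F_V=\bar t(\beta-r),\qquad F_U=tp_1-F_V,\qquad G_V=\bar t\beta,\qquad G_U=\bar t(p_2-\beta).
\]
They satisfy \eqref{eq:fano} and \eqref{eq:balance}.

For $C=U$ and $C=V$, let $O_C$ equal $P_C$ with a probability depending on $C$ and $j$, and let it be $\emptyset$ otherwise. Each of the four quantities can then be set, independently of the others, anywhere between zero and its value at $O_C=P_C$. Those four values are large enough:
\begin{align*}
\E[1_{j=1}f_1(P_U)]&=tp_1\ge F_U,\\
\E[1_{j=2}f_2(P_V)]&\ge\bar t\beta=G_V,\\
\E[1_{j=1}f_1(P_V)]&=t\big(\E f_2(P_V)-\bar tr\big)\ge t(\beta-r)\ge F_V,\\
\E[1_{j=2}f_2(P_U)]&\ge\bar t\big(f_1(a)-\Sigma+p_2\big)\ge G_U .
\end{align*}
The last step uses the first inequality of \eqref{eq:three}. Hence $(F_U,G_V)\in\Req$. Since $t\ge\frac12$ and $p_1\ge r$,
\[
F_U+G_V=tp_1+\bar tr\ge\tfrac12(p_1+r)=\tfrac12\Sigma .\qedhere
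\]
\end{proof}

For the whole region there is no dimension-free limit. For $d\ge2$, let $\Gamma_d$ be the supremum of $C_E(\M)/\chi(\M)$ over nonconstant channels with input dimension $d$. Very noisy depolarizing channels give $\Gamma_d\ge d+1$ \cite{bsst99}, and $\Gamma_d=O(d^2/\log d)$ by \cite{wol24}.

\begin{claim}
\label{cl:region}
Every channel with input dimension $d$ has $\RNE\subseteq(\Gamma_d+2)\Req$. For every $\gamma<\Gamma_d$, some channel with input dimension $d$ has $\RNJ\not\subseteq\gamma\Req$.
\end{claim}

\begin{proof}
Let $c_j=C_E(\N_j)$, and assume $c_1\ge c_2$. Then $\RNE\subseteq[0,c_1]\times[0,c_2]$. Applying \eqref{eq:corner} to a state that attains $c_1$ gives $(c_1/2,0)\in\Req$. Letting $V$ label an optimal ensemble for $\N_2$, with the other auxiliaries constant, gives $(0,c_2/\Gamma_d)\in\Req$. The point $(c_1,c_2)/(\Gamma_d+2)$ is a convex combination of these two.

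For the second statement, choose $\M:A\to B$ and $\eta>0$ with $C_E(\M)>\gamma(\chi(\M)+\eta)$. With probability $\epsilon$, let receiver 1 get $\M(A)$ while receiver 2 sees an erasure. Otherwise, let receiver 2 get $A$ while receiver 1 sees an erasure. By \eqref{eq:points} with $S_2$ constant, $(\epsilon C_E(\M),0)\in\RNJ$.

Along a sequence of states for a point of $\Req$, \eqref{eq:cs} gives
\[
(1-\epsilon)I(W_1;A|U,W_2)=\epsilon I(W_2;B|U,W_1)+o(1)\le2\epsilon\log\dim B+o(1).
\]
If $\epsilon$ is small enough, Lemma \ref{le:classical} with $Z=A$ yields $I(U,W_1;B)\le I(J;B)+\eta\le\chi(\M)+\eta$. So $R_1\le\epsilon(\chi(\M)+\eta)$ throughout $\Req$.
\end{proof}

\begin{remark}
Nair's bound can itself be loose by an unbounded factor. Send the output of a very noisy depolarizing channel to a receiver chosen by a fair coin. The common marginal $\M$ is entanglement breaking, so its classical capacity is $\chi(\M)$ \cite{sho02}. This is also the sum capacity, because the marginals agree and $I(M_1;Y_1^n)+I(M_2;Y_1^n)\le I(M_1,M_2;Y_1^n)$. By Claims \ref{cl:sq} and \ref{cl:sum}, the sum rate of $\Req$ is at least $C_E(\M)/2$. The ratio of this to $\chi(\M)$ tends to $(d+1)/2$ as the depolarization becomes complete.
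\end{remark}

\section{Two receiver quantum broadcast channel with a common message}

Now take states on $TUVW_1W_2A$ with $T,U,V$ classical and independent, and define $F_C,G_C,\kappa_C$ for all $C\subseteq\{T,U,V\}$. The quantum reading of Lemma 2 of \cite{nai08} is as follows.

\begin{lemma}
\label{le:common}
The capacity region is contained in the set of nonnegative triples for which the following hold, with errors tending to zero, along some sequence of such states:
\begin{itemize}
\item $F_C$ and $G_C$ are additive functions of the set $C$, and $F_T=G_T$;
\item \eqref{eq:cs} holds for all $C\subseteq\{T,U,V\}$;
\item $R_0\le F_T$, $R_1\le F_U$ and $R_2\le G_V$.
\end{itemize}
\end{lemma}

\begin{proof}
Add $T=M_0$ in the proof of Lemma \ref{le:bound}. Adjoining $T$ or $U$ to a set $C$ that does not contain it increases $I(C;Y_1^n)$ by $H(M_0)-o(n)$ or $H(M_1)-o(n)$ respectively. The same holds for $T$ and $V$ at receiver 2. The telescoping argument applies to every $C$.
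\end{proof}

As in Remark \ref{re:third}, the other equalities listed in \cite{nai08} follow from these and \eqref{eq:chain}.

\begin{claim}
The region of Lemma \ref{le:common} is contained in the New-Jersey region, and its part with $R_0=0$ is $\Req$. Hence all the separations above persist. The largest ratio between the maxima of $R_0+R_1+R_2$ over the two regions is exactly $2$.
\end{claim}

\begin{proof}
By \eqref{eq:chain}, the last three right-hand sides in Bound \ref{bd:nj} are, up to vanishing errors,
\[
G_T+F_U+\kappa_{TU},\qquad G_T+F_U+G_V+\kappa_{TUV},\qquad F_T+F_U+G_V+\kappa_{TUV}.
\]
The first three are $F_T$, $F_U$ and $F_T+F_U$. With the mirror images, this gives the inclusion.

Taking $T$ constant shows that the part with $R_0=0$ contains $\Req$. Appending $T$ to both $W_1$ and $W_2$ shows the reverse inclusion.

For a triple satisfying the inequalities of Bound \ref{bd:nj}, the sum $\Sigma=R_0+R_1+R_2$ satisfies \eqref{eq:three} with $(S_0,S_1,S_2)=((T,W),U,V)$. The proof of Claim \ref{cl:sum} uses nothing else about $\Sigma$, so the ratio is at most $2$.

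For the erasure channel of Claim \ref{cl:sq}, the argument given there yields $R_0+R_1+R_2\le F_{TUV}\le\frac12\log d$ in Lemma \ref{le:common}, up to vanishing errors. So the ratio $2$ is attained.
\end{proof}

\section{Conclusion}

On finite-dimensional quantum broadcast channels, Nair's equalities give a strict improvement over the Nair--El Gamal and New-Jersey bounds. The largest gain in sum rate is a factor of $2$. For the private message region, the supremum of the gain is $2$ with classical inputs and lies in $[\Gamma_d,\Gamma_d+2]$ with $d$-dimensional quantum inputs. For degraded channels with classical inputs, the equalities show that the outer bound of \cite{yhd11} is tight only when it reduces to superposition coding. We have no bound on the dimensions of $W_1$ and $W_2$, and we do not claim that $\Req$ is computable.

\end{document}
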